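\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Reg}{\mathcal R}
\newcommand{\CL}{C_{\mathrm{learn}}}
\newcommand{\CS}{C_{\mathrm{stock}}}

\title{PORT: Pessimistic-Optimistic Reserve Tracking,\\ and the Exact Logarithmic Regret of Learning to Route}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies online allocation of randomly replenished resources with unknown rewards, which includes learning to route in skill-based queues. For that routing problem, the known upper and lower bounds on regret differ by logarithmic factors. We determine the optimal coefficient of $\log t$ on nondegenerate instances. When the horizon is unknown, it is $\CL+\CS$. The first term is a Lai--Robbins constant, and the second is the cost of the cheapest sufficient safety stock. When the horizon is known, the coefficient is $\CL$. The upper bounds come from one algorithm, PORT, which runs MaxWeight on virtual queues with a tightness of order $1/t$.
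\end{abstract}

\section{Introduction}

In many systems, resources arrive at random and can be stored, while opportunities to use them arrive at random and cannot. An assembler stores components until an order comes, and a sensor stores harvested energy until its channel is good. A call center has the same structure. Waiting customers are the stored resource, and an agent's time is lost if no suitable customer is present. The value of each possible use, such as the chance that a given agent resolves a given kind of call, often has to be learned during operation.

We consider a discrete-time model of such systems. In each period a random event delivers resources and offers a menu of actions. An action consumes resources and earns a random reward with unknown mean. Inventory may never be negative. The regret $\Reg(t)$ is the shortfall of the expected reward by time $t$ relative to the fluid linear program.

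Our question is the exact growth rate of $\Reg(t)$. For skill-based queues, van Kempen, Sanders, Sloothaak and Wolf \cite{vK} proved a lower bound of order $\log t$ and gave a policy with polylogarithmic regret, so the optimal order was left open. With known rewards, Gupta \cite{Gup} showed that order $\log t$ is achievable and can be unavoidable. To our knowledge the coefficient was not known in either case. Our contributions are as follows.

\begin{itemize}
\item {\bf Algorithm.} We build on the POND algorithm of Liu, Li, Shi and Ying \cite{POND}. POND is optimistic about rewards and pessimistic about constraints. It adds a small \emph{tightness} to each virtual queue update, and the accumulated tightness absorbs the excursions of the queue. Its tightness of order $1/\sqrt T$ suits a worst-case analysis. PORT uses a tightness \emph{vector} of order $1/t$, whose direction and size solve an optimization problem. The accumulated tightness is then a physical reserve.

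\item {\bf Theory.} Every consistent policy has $\limsup\Reg(t)/\log t\ge\CL+\CS$, and PORT comes arbitrarily close to this value. Thus the costs of optimism and pessimism add. If the horizon is known, the tightness can be refunded before the end, and the optimal coefficient is exactly $\CL$.

\item {\bf Routing.} For skill-based queues, $\CS$ is the value of an explicit linear program. It is positive whenever the optimal fluid plan serves all customers and saturates a server. In that case the Lai--Robbins bound alone cannot be attained without knowing the horizon.
\end{itemize}

\subsection{Related work}

Earlier results fall into three groups.

\begin{itemize}
\item {\bf Bandits with Constraints.} The form of $\CL$ goes back to Lai and Robbins \cite{LR}, and our optimistic index is KL-UCB \cite{GC}. Burnetas, Kanavetas and Katehakis \cite{BKK} obtained a constant of this form under a deterministic cost constraint, where no safety stock is needed. Logarithmic bounds with a known horizon, but without the optimal constant, hold for bandits with knapsacks \cite{LSY} and for a version with replenishment \cite{KK}. POND \cite{POND} gives $O(\sqrt T)$ regret with $O(1)$ expected violation. Its tightness was motivated by the adaptive virtual queue of \cite{KS}, and a time-varying tightness appears in \cite{LLSY}.

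\item {\bf Learning to Route.} The closest work is \cite{vK}. As there, we take the arrival and service rates as known and the payoffs as unknown. Their policy keeps a fixed amount of spare capacity at each server, whereas we compete with the fluid optimum at full capacity. Fu and Modiano \cite{FM} obtained $O(\log^3T)$ regret in a related model, in which jobs are routed on arrival and the rates are also unknown.

\item {\bf Dynamic Matching and Safety Stocks.} With known rewards and a nondegenerate fluid program, regret stays bounded when all parties can wait \cite{KAG,Gup}. It is $O(\log t)$ when some cannot, and this order is tight \cite{Gup}. Logarithmic safety stocks are classical in queueing control \cite{BW,Nee}. We borrow two ideas from large-deviations scheduling. Venkataramanan and Lin \cite{VL} showed that MaxWeight with a high power of the queue lengths approaches the best overflow exponent. Banerjee, Kanoria and Qian \cite{BKQ} scaled the queues and found a cut formula for the demand-loss exponent of closed networks, which the constraints in Proposition~\ref{prop:cut} resemble.
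\end{itemize}

\section{System Model, PORT, and Main Results}

There is a finite set $I$ of resources and a finite set of event types. In each period $t=1,2,\dots$, an event of type $j$ occurs with probability $p_j>0$, independently of the past. It delivers $\rho_j\in\mathbb Z_+^I$ and offers a finite menu $\mathcal A_j$ of actions. The menus are disjoint. After seeing $j$, the policy chooses $a\in\mathcal A_j$, which consumes $w_a\in\mathbb Z_+^I$. With $d_a=\rho_j-w_a$, the inventory must satisfy
\[
Q(t)=Q(t-1)+d_a\ge0,\qquad Q(0)=0 .
\]
Each menu has a \emph{null} action with $w_a=0$ and reward $r_a=0$. Any other action earns $h_a$ plus an independent Bernoulli$(\theta_a)$ variable, so its mean reward is $r_a=h_a+\theta_a$. The numbers $\theta_a\in(0,1)$ are unknown, and all other data are known.

Policies are nonanticipating and may be randomized. Our lower bounds allow rewards to be seen immediately. Our upper bounds only need a reward to be seen by the next event of the same type.

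We write $|\cdot|$ for the $\ell_1$ norm, $x^\pm=\max(\pm x,0)$, and $\kl$ for the Bernoulli relative entropy. Let $\bar w\ge1$ be an integer that bounds all entries of all $w_a$.

\medskip\noindent\textit{Optimization Formulation.}
The fluid program is
\begin{equation}\label{eq:lp}
\mathrm{OPT}=\max_{x,y\ge0}\ \sum_ar_ax_a
\quad\text{s.t.}\quad \sum_{a\in\mathcal A_j}x_a=p_j\ \ \forall j,\qquad \sum_ad_ax_a-y=0 .
\end{equation}
A feasible basis $B$ contains at least one action from each menu. Let $I_B$ be the set of resources whose variable $y_i$ is nonbasic. We call these resources \emph{scarce} and the others \emph{free}. The \emph{prices} $(\pi,\phi)$ of $B$ are the unique solution of
\[
\pi_i=0\quad(i\notin I_B),\qquad r_a+\pi\cdot d_a=\phi_j\quad(a\in B\cap\mathcal A_j).
\]
The \emph{gap} of $a\in\mathcal A_j$ is $\Delta_a=\phi_j-r_a-\pi\cdot d_a$.

\medskip\noindent\textit{Safety Stocks.}
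For $u\in\R^I$, define
\begin{equation}\label{eq:H}
H_B(u)=\sum_jp_j\min_{a\in B\cap\mathcal A_j}e^{-u\cdot d_a}-1 .
\end{equation}
If $H_B(u)>0$, then no use of basic actions can stop $e^{-u\cdot Q}$ from growing in expectation. We regard vectors in $\R^{I_B}$ as vanishing on free resources, and set
\begin{equation}\label{eq:S}
\mathcal S(B)=\bigl\{s\in\R_+^{I_B}:\ u\cdot s\ge1\text{ for every }u\in\R_+^{I_B}\text{ with }H_B(u)>0\bigr\}.
\end{equation}
This set is closed and upward closed. It is nonempty by \eqref{eq:small} below. We will see that it describes the stocks $s\log t$ that keep the frequency of shortages near $1/t$ or lower.

\subsection{PORT}

Fix an accuracy $\eta\in(0,1/4]$ and an exponent $q>2$ with $|I|^{1/q}\le1+\eta$. Two more parameters, a large $K\ge1$ and a small $\epsilon_0\in(0,1)$, are fixed in Lemmas~\ref{lem:H} and~\ref{lem:drift}. They depend only on $\eta$, $q$ and the known data.

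Let $\mathcal V(B)$ be the set of coordinatewise minimal points of $\mathcal S(B)\cap\eta\mathbb Z^{I_B}$. It is finite, because every antichain in $\mathbb Z_+^{I_B}$ is finite (Dickson's lemma). Rounding up to the grid shows that, for every $\pi\ge0$,
\begin{equation}\label{eq:net}
\min_{\sigma\in\mathcal V(B)}\pi\cdot\sigma\le\inf_{s\in\mathcal S(B)}\pi\cdot s+\eta|\pi| .
\end{equation}
A \emph{plan} is a pair $(B,\sigma)$, where $B$ is a feasible basis and $\sigma\in\mathcal V(B)$. There are finitely many plans. The \emph{scale} $s$ of a plan is $s_i=\sigma_i+\eta$ for scarce $i$ and $s_i=K$ for free $i$.

Time is divided into epochs. Epoch $k$ has $\lceil e^{k^2}\rceil$ periods and ends at time $n_k$. Each epoch uses one plan, and the first plan is arbitrary. A \emph{segment} is a maximal run of epochs with the same plan.

\medskip\noindent\textit{Virtual Queues.}
In a segment that begins after period $t_0$, the reserve and the tightness are
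\begin{equation}\label{eq:reserve}
b(t)=(1+5\eta)\,s\,\log\bigl(1+\epsilon_0(t-t_0)\bigr),\qquad \epsilon(t)=b(t)-b(t-1).
\end{equation}
The virtual queue $z(t)\in\R^I$ starts at $z(t_0)=0$ and follows
\begin{equation}\label{eq:vq}
z(t)=\Pi\bigl(z(t-1)+d_{\tilde a(t)}-\epsilon(t)\bigr).
\end{equation}
Here $\tilde a(t)$ is the action \emph{recorded} in period $t$. The map $\Pi$ replaces $z_i$ by $\min(z_i,0)$ for each free resource and leaves the other coordinates alone.

\medskip\noindent\textbf{Allocation in period $t$.}
\begin{enumerate}
\item Observe the event $j$. With $z=z(t-1)$, \emph{nominate} an action $a\in B\cap\mathcal A_j$ that maximizes
\[
\sum_i\Bigl(\frac{(z_i^-)^{q-1}}{s_i^q}-\frac{(z_i^+)^{q-1}}{K^q}\Bigr)d_{a,i}.
\]
\item If $\min_iQ_i(t-1)<\bar w$, play the null action and record the nominee. This is a \emph{miss}.
\item Otherwise, toss a coin with success probability $\epsilon_0$. If it succeeds and a test of an action in $\mathcal A_j$ is waiting to be played, play and record that action. If not, play and record the nominee.
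\item Update $z$ by \eqref{eq:vq}.
\end{enumerate}
Step 2 ensures that the inventory is never negative.

Tests are requested by the review below, one at a time. A new request is made once the previous reward has been seen. Only non-null actions are tested, and only tests are used for estimation.

Let $\tau_a$ be the number of completed tests of $a$, over all epochs so far. Let $\hat\theta_a(n)$ be the mean of the first $n$ Bernoulli outcomes of these tests. In epoch $k$, put $m_k=k^4$, $\xi_k=k^{-1/4}$, $U_a(0)=1$, and
\[
U_a(n)=\sup\bigl\{v\in[\hat\theta_a(n),1]:\ n\,\kl(\hat\theta_a(n),v)\le(k+3)^2\bigr\}.
\]
The empirical reward of $a$ is $h_a+\hat\theta_a(m_k)$, and its optimistic reward is $\bar r_a=h_a+U_a(\tau_a)$. Both are zero for null actions.

\medskip\noindent\textbf{Review of the plan $(B,\sigma)$ in epoch $k$.}
\begin{enumerate}
\item Test each basic action until $\tau_a=m_k$. Compute the prices $(\hat\pi,\hat\phi)$ of $B$ from the empirical rewards.
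\item Call a nonbasic action $a\in\mathcal A_j$ \emph{cleared} if $\bar r_a\le\hat\phi_j-\hat\pi\cdot d_a-\xi_k$. Test each nonbasic action until it is cleared or $\tau_a=m_k$.
\item If all nonbasic actions are cleared and $\hat\pi_i\ge\xi_k$ on $I_B$, put $B'=B$. Otherwise, test every action until $\tau_a=m_k$. Then let $B'$ be an optimal basis for the empirical rewards, and let $\hat\pi$ be its resource prices.
\item If $B'=B$ and $\hat\pi\cdot\sigma\le\min_{v\in\mathcal V(B)}\hat\pi\cdot v+\xi_k$, put $\sigma'=\sigma$. Otherwise let $\sigma'$ minimize $\hat\pi\cdot v$ over $\mathcal V(B')$.
\end{enumerate}
The next epoch uses $(B',\sigma')$. If the review is unfinished when the epoch ends, the plan is kept and the outstanding test is discarded.

\subsection{Main Results}

From now on, $B^*$ is the optimal basis, $I^*=I_{B^*}$, and $\pi,\phi,\Delta$ refer to $B^*$ unless stated otherwise.

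\medskip\noindent\textit{Regret.} If $N_a(t)$ is the number of plays of $a$ by time $t$, then
\[
\Reg(t)=t\,\mathrm{OPT}-\sum_ar_a\E N_a(t).
\]

\noindent\textit{The Two Constants.} Define
\[
\CL=\sum_{\substack{a\notin B^*\text{ non-null}\\ \theta_a+\Delta_a<1}}\frac{\Delta_a}{\kl(\theta_a,\theta_a+\Delta_a)},
\qquad
\CS=\min_{s\in\mathcal S(B^*)}\pi\cdot s .
\]

\begin{theorem}[Informal Statement]
On nondegenerate instances, the best possible coefficient of $\log t$ in the regret is $\CL+\CS$ if the horizon is unknown, and $\CL$ if it is known.
\end{theorem}

Theorems~\ref{thm:anytime} and~\ref{thm:horizon} are the formal versions.

\section{Proof of the Regret Bounds}

\subsection{Preliminaries}

\begin{assumption}\label{as:nd}
In every feasible basis of \eqref{eq:lp}, all basic variables are positive.
\end{assumption}

\begin{assumption}\label{as:unique}
The program \eqref{eq:lp} has a unique optimal solution.
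\end{assumption}

Assumption~\ref{as:nd} concerns only the known data. Under both assumptions, $\Delta_a>0$ for $a\notin B^*$ and $\pi_i>0$ for $i\in I^*$. Otherwise a simplex pivot would give a different solution that is at least as good.

A policy is \emph{consistent} if $\Reg(t)=o(t^\alpha)$ for every $\alpha>0$ and every $\theta$ satisfying Assumption~\ref{as:unique}. A family of policies indexed by the horizon $T$ is consistent if the same holds for its regrets $\Reg(T)$.

\begin{theorem}[Unknown horizon]\label{thm:anytime}
Under Assumptions~\ref{as:nd} and~\ref{as:unique}, every consistent policy satisfies
\[
\limsup_{t\to\infty}\frac{\Reg(t)}{\log t}\ \ge\ \liminf_{T\to\infty}\frac1{T\log T}\sum_{t=1}^T\Reg(t)\ \ge\ \CL+\CS .
\]
For every $\eta\in(0,1/4]$, PORT is consistent and satisfies
\[
\limsup_{t\to\infty}\frac{\Reg(t)}{\log t}\ \le\ \CL+(1+5\eta)\bigl(\CS+2\eta|\pi|\bigr).
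\]
Hence the infimum of $\limsup\Reg(t)/\log t$ over consistent policies is $\CL+\CS$.
\end{theorem}

When the horizon $T$ is known, \emph{PORT with refund} replaces $t-t_0$ in \eqref{eq:reserve} by $\min(t-t_0,T-t)$. Its tightness is negative towards the end, and $b(T)=0$.

\begin{theorem}[Known horizon]\label{thm:horizon}
Under Assumptions~\ref{as:nd} and~\ref{as:unique}, every consistent family has $\liminf\Reg(T)/\log T\ge\CL$. For any fixed $\eta\in(0,1/4]$, PORT with refund has $\Reg(T)=\CL\log T+o(\log T)$.
\end{theorem}

Below, $C$ and $c$ are positive constants that may change from line to line. They may depend on the instance and on the parameters of PORT, but not on $t$, $k$ or $T$.

\subsection{Outline of the Proofs of Theorems~\ref{thm:anytime} and~\ref{thm:horizon}}

We have $\mathrm{OPT}=\sum_jp_j\phi_j$ and $Q(t)=\sum_ad_aN_a(t)$. Substituting $r_a=\phi_j-\pi\cdot d_a-\Delta_a$ gives, for every policy,
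\begin{equation}\label{eq:dec}
\Reg(t)=\underbrace{\sum_{a\notin B^*}\Delta_a\E N_a(t)}_{\text{nonbasic actions}}+\underbrace{\sum_{i\in I^*}\pi_i\E Q_i(t)}_{\text{unused stock}} .
\end{equation}
All terms are nonnegative. The proofs rest on three observations.
\begin{itemize}
\item The virtual queue has an exponential moment, with an exponent close to the best one that \eqref{eq:S} permits. The reserve therefore keeps the expected number of misses bounded over all time.
\item Wrong plans are rare enough to cost $O(1)$ in total. The first term of \eqref{eq:dec} is then due to tests, and the second to the reserve.
\item If a policy holds stock worth less than $(1-\alpha)\CS\log T$ in a constant fraction of periods, it is forced into polynomially many nonbasic actions. So the two terms have separate lower bounds, and these add.
\end{itemize}

\subsection{Lyapunov Drift}

Fix any plan $(B,\sigma)$, optimal or not, with scale $s$. Call $u\in\R^I$ \emph{admissible} if $u_i\ge0$ for all free $i$. Put
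\[
\|u\|=\sum_i\bigl(s_iu_i^++Ku_i^-\bigr).
\]

\begin{lemma}\label{lem:H}
There are $\delta,\delta_1>0$, depending only on $B$ and the known data, such that
\begin{equation}\label{eq:small}
H_B(u)\le-\delta|u|/2\quad\text{for admissible $u$ with }|u|\le\delta_1 .
\end{equation}
For every sufficiently large $K$, there is $c_0>0$ such that $H_B(u)\le-c_0$ for all admissible $u$ with $1/2\le\|u\|\le1-\eta$.
\end{lemma}

The proof is in Appendix~\ref{app:H}. Fix one $K$ and one $c_0$ that work for all plans. Put $\gamma=1-2\eta$ and define the Lyapunov function
\[
L(z)=\Bigl(\sum_i\zeta_i^q\Bigr)^{1/q},\qquad \zeta_i=\frac{z_i^-}{s_i}+\frac{z_i^+}{K}.
\]
The next lemma is an exponential drift bound in the manner of \cite{Haj}. Here the value of the exponent $\gamma$ matters.

\begin{lemma}\label{lem:drift}
If $\epsilon_0$ is small enough, the following holds with or without refund. Conditionally on any history in which a segment begins after period $t_0$,
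\[
\E\bigl[e^{\gamma L(z(t))}\,\mathbf 1\{t\text{ belongs to this segment}\}\bigr]\le C\qquad\text{for all }t>t_0 .
\]
\end{lemma}

\begin{proof}
Let $z=z(t-1)\ne0$ and $g=-\nabla L(z)$. The vector $g$ is a positive multiple of the weight vector used for nomination. It is admissible, since $z_i\le0$ for free $i$. Also
\[
\|g\|=\sum_i(\zeta_i/L(z))^{q-1}\in[1,|I|^{1/q}],
\]
where the lower bound uses $\zeta_i\le L(z)$ and the upper bound is H\"older's inequality. Hence $u=\gamma g$ has $1/2\le\|u\|\le1-\eta$, and Lemma~\ref{lem:H} gives $H_B(u)\le-c_0$.

The function $L$ is positively homogeneous of degree one and twice continuously differentiable away from $0$. Its Hessian is therefore $O(1/L)$. The map $\Pi$ does not increase $L$, and $|\epsilon(t)|\le C\epsilon_0$. So, when $L(z)$ is large,
\[
\gamma L(z(t))-\gamma L(z)\le-u\cdot d_{\tilde a(t)}+C\epsilon_0+C/L(z).
\]
The nominee attains the minimum in \eqref{eq:H}. The recorded action differs from it with conditional probability at most $\epsilon_0$, and $u$ is bounded. With $\mathcal F_{t-1}$ the history, it follows that
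\[
\E\bigl[e^{\gamma L(z(t))-\gamma L(z)}\mid\mathcal F_{t-1}\bigr]\le e^{C\epsilon_0+C/L(z)}(1-c_0+C\epsilon_0).
\]
These constants depend on neither $\epsilon_0$ nor $\theta$. Choose $\epsilon_0$ and $L_0$ so that, for every plan, the right side is at most $1-c_0/2$ when $L(z)\ge L_0$. When $L(z)<L_0$, we have $L(z(t))\le C$.

Whether $t$ belongs to the segment is known at time $t-1$. So the expectation $X_t$ in the statement satisfies $X_t\le(1-c_0/2)X_{t-1}+C$, with $X_{t_0}=1$. It is therefore bounded.
\end{proof}

\subsection{Regret from Learning}

Call a plan \emph{optimal} if $B=B^*$ and $\sigma$ minimizes $\pi\cdot v$ over $\mathcal V(B^*)$. Epoch $k\ge2$ is \emph{regular} if its plan is optimal and equals the plan of epoch $k-1$. All other epochs are \emph{irregular}. Every segment begins with an irregular epoch.

\begin{lemma}\label{lem:plan}
Epoch $k$ is irregular with probability at most $Ce^{-k}/n_k$.
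\end{lemma}

\begin{lemma}\label{lem:tests}
Let $V_a(k)$ be the number of tests of $a$ played in epochs $1,\dots,k$. Then
\[
\sum_{a\notin B^*}\Delta_a\E V_a(k)\le(\CL+o(1))\,k^2 .
\]
\end{lemma}

The proofs are in Appendices~\ref{app:plan} and~\ref{app:tests}. They do not use the form of the reserve, so they also hold with refund, uniformly in $T$. For this purpose we let the algorithm continue after $T$ with $b=0$.

\subsection{Misses and Stock}

\begin{lemma}\label{lem:stock}
Let $F$ be the total number of misses. Under PORT, $\E F\le C$ and
\[
\E[\pi\cdot Q(t)]\le(1+5\eta)\bigl(\CS+2\eta|\pi|\bigr)\log(1+t)+C\qquad\text{for all }t .
\]
Under PORT with refund, the expected number of misses by time $T$ is at most $C$, and $\E[\pi\cdot Q(T)]\le C$.
\end{lemma}

\begin{proof}
Consider a segment that begins after $t_0$. The vector $Q(t)-Q(t_0)-z(t)-b(t)$ starts at zero and changes in only two ways. At a miss, it increases by the consumption vector of the nominee. When $\Pi$ acts, its free coordinates increase. Hence
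\begin{equation}\label{eq:sandwich}
Q(t)\ge z(t)+b(t),\qquad Q_i(t)\le Q_i(t_0)+z_i(t)+b_i(t)+\bar wF\quad(i\in I_B).
\end{equation}

By the first inequality, a miss in period $t+1$ of the segment requires $z_i(t)<\bar w-b_i(t)$ for some $i$. Since $s_i\ge\eta$, this implies
\[
L(z(t))\ge(1+5\eta)\log(1+\epsilon_0m)-\bar w/\eta,\qquad m=t-t_0 .
\]
By Lemma~\ref{lem:drift} and Markov's inequality, such a miss has conditional probability at most
\[
C(1+\epsilon_0m)^{-(1-2\eta)(1+5\eta)} .
\]
We have $(1-2\eta)(1+5\eta)>1$ for $\eta\le1/4$, so these bounds are summable over $m$. With refund, $m=\min(t-t_0,T-t)$ takes each value at most twice, and the sum is again bounded. Lemma~\ref{lem:plan} shows that the expected number of segments is finite. This proves $\E F\le C$.

Now let $t$ lie in epoch $k$, and let $t_0$ refer to the segment containing $t$. Summing over the epoch $l$ with which this segment begins, Lemmas~\ref{lem:drift} and~\ref{lem:plan} give
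\[
\E|Q(t_0)|+\E|z(t)|\le C\sum_l(n_l+1)\,\Prob(\text{epoch $l$ is irregular})\le C .
\]
Since $|Q(t)|\le Cn_k$, the event that epoch $k$ is irregular contributes at most $C$ to $\E[\pi\cdot Q(t)]$. On its complement, $I_B=I^*$, and we apply the second inequality of \eqref{eq:sandwich}. There, \eqref{eq:net} gives $\pi\cdot s\le\CS+2\eta|\pi|$, which bounds $\pi\cdot b(t)$ as claimed. With refund, $b(T)=0$.
\end{proof}

\subsection{Lower Bounds}

The first lower bound is the usual change of measure \cite{LR}, used for related programs in \cite{BKK,vK}. Appendix~\ref{app:LR} gives the proof for our model.

\begin{lemma}\label{lem:LR}
Every consistent policy, and every consistent family at $t=T$, satisfies
\[
\sum_{a\notin B^*}\Delta_a\E N_a(t)\ge(\CL-o(1))\log t .
\]
\end{lemma}

The second lower bound uses the regret on the true instance only.

\begin{lemma}\label{lem:lower}
If a policy has $\Reg(t)=t^{o(1)}$ or smaller, then
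\[
\liminf_{T\to\infty}\frac1{T\log T}\sum_{t=1}^T\E[\pi\cdot Q(t)]\ge\CS .
\]
\end{lemma}

\begin{proof}
Assume $\CS>0$, fix $\alpha\in(0,1)$, and write $H=H_{B^*}$. The set
\[
\mathcal K=\{s\in\R_+^{I^*}:\ \pi\cdot s\le(1-\alpha)\CS\}
\]
is compact and disjoint from $\mathcal S(B^*)$. It is therefore covered by the open sets $\{s:u\cdot s<1\}$, where $u\in\R_+^{I^*}$ and $H(u)>0$. Take a finite subcover, indexed by $\mathcal U$. By compactness, there is $\beta<1$ such that $\min_{u\in\mathcal U}u\cdot s\le\beta$ on $\mathcal K$. Choose an integer $n=O(\log T)$ with $(1+H(u))^{-n}\le1/T$ for all $u\in\mathcal U$.

Fix $t\le T$ and condition on a history in the event
\[
\mathcal L_t=\{\pi\cdot Q(t)\le(1-\alpha)\CS\log T\}.
\]
Pick $u\in\mathcal U$ with $u\cdot Q(t)\le\beta\log T$. Let $\tau$ be the first period after $t$ in which a nonbasic action is played. Let $\tilde Q$ equal $Q$ before period $\tau$. From period $\tau$ on, let $\tilde Q$ move by a fixed basic action of each menu, ignoring nonnegativity. Every step of $\tilde Q$ after time $t$ is basic, so by \eqref{eq:H}
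\[
M_m=(1+H(u))^{-m}e^{-u\cdot\tilde Q(t+m)}
\]
is a submartingale, with $M_0\ge T^{-\beta}$.

Stop it at $\min(\tau-t,n)$. If $\tau>t+n$, then $\tilde Q(t+n)\ge0$, so the stopped value is at most $1/T$. If $\tau\le t+n$, then every coordinate of $\tilde Q(\tau)$ is at least $-\bar w$, so the stopped value is at most $e^{\bar w|u|}$. For large $T$, optional stopping gives
\[
\Prob(\tau\le t+n\mid\mathcal F_t)\ge cT^{-\beta}\qquad\text{on }\mathcal L_t .
\]
Each period lies in at most $n$ of the windows $(t,t+n]$. Summing over $t$ and using \eqref{eq:dec},
\[
cT^{-\beta}\sum_{t=1}^T\Prob(\mathcal L_t)\le n\sum_{a\notin B^*}\E N_a(T+n)\le Cn\,\Reg(T+n)\le T^{o(1)} .
\]
Thus $\sum_{t\le T}\Prob(\mathcal L_t)=o(T)$, and the lower limit in the statement is at least $(1-\alpha)\CS$. Let $\alpha\to0$.
\end{proof}

\subsection{Proving Theorems~\ref{thm:anytime} and~\ref{thm:horizon}}

Insert Lemmas~\ref{lem:LR} and~\ref{lem:lower} into \eqref{eq:dec}, and use $\sum_{t\le T}\log t\sim T\log T$. This gives the lower bound of Theorem~\ref{thm:anytime}. Lemma~\ref{lem:LR} alone gives that of Theorem~\ref{thm:horizon}.

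For the upper bounds, let $t$ lie in epoch $k$. Then $(k-1)^2\le\log t$, so $k^2\le(1+o(1))\log t$. In a regular epoch, an action outside $B^*$ is played only as a test or at a miss. The expected total length of the irregular epochs is bounded by Lemma~\ref{lem:plan}, and the expected number of misses is bounded by Lemma~\ref{lem:stock}. Lemma~\ref{lem:tests} therefore gives
\[
\sum_{a\notin B^*}\Delta_a\E N_a(t)\le(\CL+o(1))\log t .
\]
Adding the bound on $\E[\pi\cdot Q(t)]$ from Lemma~\ref{lem:stock} completes both proofs. \qed

\medskip
If the rewards are known, we can use one optimal plan throughout and make no tests. Lemmas~\ref{lem:stock} and~\ref{lem:lower} then show that the optimal coefficient with an unknown horizon is $\CS$.

\section{Examples}

\subsection{Skill-Based Queues}

Customers of type $i$ arrive at Poisson rate $\lambda_i$ and wait in their own queue. Server $j$ has exponential service times with rate $\mu_j$ and can serve a given set of types. Completing a type-$i$ customer at server $j$ pays $h$ plus a Bernoulli$(\theta_{ij})$ variable, seen on completion. The known bonus $h\ge0$ amounts to a charge for each customer not yet served.

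Uniformize the system. Each server has a Poisson clock of rate $\mu_j$, which the policy simulates while the server is idle. Scale the rates to sum to one, and count time in arrivals and ticks. The resources are the customer types. An arrival delivers one customer and offers only the null action. A tick of server $j$ offers the null action and one action $(i,j)$ for each compatible type.

Our bounds apply to this system in both directions.
\begin{itemize}
\item Any routing policy, even a preemptive one, defines a policy in our model. Its action at a tick is the service completed at that tick.
\item PORT defines a nonpreemptive routing policy. The action $(i,j)$ starts a service that ends, and reveals its payoff, at the next tick of $j$. At most one payoff per server is outstanding, so the regret changes by $O(1)$.
\end{itemize}
PORT depends only on the order of events. By Jensen's inequality, its bound in Theorem~\ref{thm:anytime} therefore also holds in clock time.

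Write $\lambda(A)=\sum_{i\in A}\lambda_i$, and similarly $\mu(S)$ and $s(A)$. Program \eqref{eq:lp} is now a transportation problem. Up to sign, each basic variable equals $\lambda(A)-\mu(S)$ for sets $A$ and $S$ that are not both empty. So Assumption~\ref{as:nd} holds whenever $\lambda(A)\ne\mu(S)$ for all nonempty $A$ and $S$. We assume this, and it is true for almost all rates.

The set $I^*$ consists of the types that the optimal fluid plan serves in full. Let $J^*$ be the set of servers that it saturates. Let $\Gamma(S)$ be the set of types that it sends to servers in $S$. Then $\lambda(\Gamma(S))>\mu(S)$ for every nonempty $S\subseteq J^*$.

\begin{proposition}\label{prop:cut}
For skill-based queues, $\CS$ is the minimum of $\pi\cdot s$ over $s\in\R_+^{I^*}$ subject to
\begin{equation}\label{eq:cut}
s(\Gamma(S))\,\log\frac{\lambda(\Gamma(S))}{\mu(S)}\ge1\qquad\text{for all nonempty }S\subseteq J^*\text{ with }\Gamma(S)\subseteq I^* .
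\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:cut}. Suppose that the fluid plan serves all types in full. This holds for large $h$ whenever the capacity suffices. Then PORT keeps all expected queue lengths at $O(\log t)$. If some server is saturated, then $\CS>0$, and Lemma~\ref{lem:lower} shows that logarithmic queues are necessary for subpolynomial regret.

For a concrete case, take $h=0$, one type, and three servers with $\theta_1>\theta_2>\theta_3$ and $\mu_1<\lambda<\mu_1+\mu_2$. The fluid plan saturates server 1 and sends the remainder to server 2, so $\pi=\theta_2$. Hence
\[
\CL=\frac{\theta_2-\theta_3}{\kl(\theta_3,\theta_2)},\qquad \CS=\frac{\theta_2}{\log(\lambda/\mu_1)} .
\]
For $\theta=(0.9,0.6,0.3)$ and $\lambda/\mu_1=1.1$, these are about $1.63$ and $6.30$. Here most of the unavoidable regret is due to the stock.

\subsection{One Scarce Resource}

Suppose that $I^*=\{i\}$. Let $D$ be the largest value of $d_{a,i}$ among the basic actions in the menu of a random event. By \eqref{eq:small}, $\E D>0$. If $D\ge0$ always, then $\CS=0$. Otherwise, $\E e^{-uD}=1$ has a unique positive root $u^*$, and \eqref{eq:S} gives
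\[
\CS=\pi_i/u^* .
\]
This is the price of the resource divided by the Cram\'er--Lundberg exponent of the most frugal basic policy.

\section{Conclusion}

We determined the optimal coefficient of logarithmic regret for learning to allocate replenished resources, and in particular for learning to route in skill-based queues. It is the sum of a cost of exploration and a cost of safety stock, and knowing the horizon removes exactly the second part. The tightness device of \cite{POND}, with a suitable direction and a size of order $1/t$, gives the matching upper bounds.

The results are asymptotic, and PORT is not tuned for short horizons or for computation. We assumed known event probabilities, Bernoulli reward noise and a nondegenerate fluid program. With an unknown horizon, we approach the constant through a family of policies indexed by $\eta$, and we do not claim that one policy attains it.

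\appendix

\section{Proof of Lemma~\ref{lem:H}}\label{app:H}

\emph{Small vectors.} Let $u$ be admissible. In the equations of \eqref{eq:lp}, set the nonbasic $x_a$ to zero and set $y_i=\delta\,\mathrm{sign}(u_i)$ for scarce $i$. Then solve for the basic variables. By Assumption~\ref{as:nd}, there is $\delta>0$ for which they are all at least $\delta$, whatever the signs. For this solution,
\[
\sum_jp_j\max_{a\in B\cap\mathcal A_j}u\cdot d_a\ \ge\ \sum_ax_a\,u\cdot d_a\ =\ u\cdot y\ \ge\ \delta|u| .
\]
Expanding the exponential in \eqref{eq:H} gives $H_B(u)\le-\delta|u|+C|u|^2$ for $|u|\le1$. This proves \eqref{eq:small}.

\emph{Nonnegative vectors on scarce resources.} Consider the compact set
\[
\mathcal D=\{v\in\R_+^{I_B}:\ s\cdot v\le1-\eta,\ |v|\ge\delta_1/2\},
\]
which does not depend on $K$. Fix $v\in\mathcal D$. The function $f(x)=H_B(xv)$ is convex on $x>0$, because the minimizing actions in \eqref{eq:H} do not depend on $x$. It is negative for small $x$ by \eqref{eq:small}.

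At $x_1=1/(1-\eta/2)>1$, we have $\sigma\cdot(x_1v)<1$. Since $\sigma\in\mathcal S(B)$, this forces $f(x_1)\le0$. Convexity now gives $f(1)<0$. By continuity and compactness, for all large $K\ge2/\delta_1$, the function $H_B$ is bounded above by a negative constant on the points within $\ell_1$ distance $1/K$ of $\mathcal D$.

\emph{General vectors.} Let $u$ be admissible with $1/2\le\|u\|\le1-\eta$. Put $v_i=u_i^+$ for scarce $i$ and $v_i=0$ for free $i$. Then $s\cdot v\le1-\eta$ and $|u-v|\le1/K$. If $|v|\ge\delta_1/2$, the previous paragraph applies. Otherwise
\[
\frac1{2\max(K,\max_is_i)}\le|u|\le\delta_1,
\]
and \eqref{eq:small} applies. \qed

\section{Proof of Lemma~\ref{lem:plan}}\label{app:plan}

Draw the outcomes of the completed tests of each action in advance, as an i.i.d.\ sequence. Let $\mathcal G_k$ be the event that the following three statements hold.
\begin{enumerate}
\item[(i)] $|\hat\theta_a(m_k)-\theta_a|\le k^{-1/2}$ for every non-null $a$.
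\item[(ii)] $U_a(n)\ge\theta_a$ for every non-null $a$ and $n\le m_k$, with the index of epoch $k$.
\item[(iii)] The review of epoch $k$ finishes.
\end{enumerate}
By Hoeffding's inequality, (i) fails with probability at most $Ce^{-2k^3}$. If $U_a(n)<\theta_a$, then $\hat\theta_a(n)<\theta_a$ and $n\,\kl(\hat\theta_a(n),\theta_a)>(k+3)^2$. By Chernoff's bound, (ii) therefore fails with probability at most $Ck^4e^{-(k+3)^2}$.

For (iii), note that the null actions together with $y$ form a feasible basis. By Assumption~\ref{as:nd}, every resource is thus delivered by some event. From any state, a requested test in $\mathcal A_j$ is completed by the following sequence:
\begin{itemize}
\item While some resource is below $\bar w$, an event delivering such a resource occurs. Nothing is consumed in these periods.
\item Event $j$ occurs and the coin succeeds.
\item Event $j$ occurs again, so the reward is seen.
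\end{itemize}
If the test has already been played, the last step suffices. The sequence takes at most $|I|\bar w+2$ periods and has conditional probability at least $c$. A review needs at most $Ck^4$ tests. Splitting the epoch into blocks of this length and comparing with a binomial variable, (iii) fails with probability at most $C\exp(-ce^{k^2})$. Altogether,
\begin{equation}\label{eq:good}
\Prob(\mathcal G_k^c)\le Ck^4e^{-(k+3)^2}.
\end{equation}

Suppose that $\mathcal G_k$ holds and $k$ is large. The prices of a basis are linear in its rewards. So each estimated price is within $Ck^{-1/2}=o(\xi_k)$ of the true price of that basis.

If step 3 of the review accepts $B$ at once, then by (ii) the true gaps of its nonbasic actions are positive. So are its true prices on $I_B$. Hence $B=B^*$. In the other case, all empirical rewards are within $k^{-1/2}$ of the truth, so their optimal basis is $B^*$. In both cases $B'=B^*$.

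The set $\mathcal V(B^*)$ is finite and $\xi_k\to0$, so step 4 returns an optimal plan. If the current plan is already optimal, step 4 keeps it, because the estimation error is $o(\xi_k)$.

For large $k$, epoch $k$ is therefore regular on $\mathcal G_{k-2}\cap\mathcal G_{k-1}$. Since $n_k\le Ce^{k^2}$, the lemma follows from \eqref{eq:good}. The constant covers the finitely many smaller values of $k$. \qed

\section{Proof of Lemma~\ref{lem:tests}}\label{app:tests}

Fix a small $\alpha>0$, on which the constants may depend. For each non-null $a\notin B^*$, put
\[
v_a=\min(\theta_a+\Delta_a,1)-\alpha>\theta_a+\alpha,\qquad
\nu_{a,k}=\Bigl\lceil\frac{(k+3)^2}{\kl(\theta_a+\alpha,v_a)}\Bigr\rceil .
\]
Let $\mathcal H_k$ be the event that $\hat\theta_a(n)\le\theta_a+\alpha$ for all such $a$ and all $n\ge\nu_{a,k}$. Hoeffding's inequality, summed over $n$, gives $\Prob(\mathcal H_k^c)\le Ce^{-ck^2}$. On $\mathcal H_k$, monotonicity of $\kl$ gives $U_a(n)\le v_a$ for $n\ge\nu_{a,k}$.

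Call epoch $k$ \emph{good} if it is regular, $\mathcal G_k\cap\mathcal H_k$ holds, and $k$ exceeds a sufficiently large constant. In a good epoch, the clearing threshold of $a$ is $r_a+\Delta_a-o(1)$. Hence nonbasic null actions are cleared, and any other nonbasic action is cleared whenever $\tau_a\ge\nu_{a,k}$. Moreover, $\nu_{a,k}\le m_k$ and $\hat\pi_i\ge\xi_k$ on $I^*$, so step 3 makes no further tests.

Thus a good epoch cannot raise $\tau_a$ above $\nu_{a,k}$. Any other epoch $l$ ends with $\tau_a\le m_l$ and discards at most one test. It follows that
\[
\E V_a(k)\le\nu_{a,k}+\sum_{l\le k}(m_l+1)\,\Prob(\text{epoch $l$ is not good})\le\nu_{a,k}+C .
\]
Divide by $k^2$, let $k\to\infty$, and then let $\alpha\to0$. The quantity $\kl(\theta_a+\alpha,v_a)$ tends to $\kl(\theta_a,\theta_a+\Delta_a)$ if $\theta_a+\Delta_a<1$, and to infinity otherwise. \qed

\section{Proof of Lemma~\ref{lem:LR}}\label{app:LR}

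Fix a non-null $a\notin B^*$ with $\theta_a+\Delta_a<1$. Raising $\theta_a$ by $\Delta_a$ leaves the prices of $B^*$ unchanged and makes only the gap of $a$ vanish. By Assumption~\ref{as:nd}, the optimal face is then an edge whose other endpoint $x'$ has $x'_a>0$. Raise $\theta_a$ slightly further and call the result $\theta'$. Then $x'$ is the unique optimum for $\theta'$. Let $B'$ be its basis.

Let $A_j(t)$ count the events of type $j$ by time $t$. The pair $(N(t),Q(t))$ satisfies the equations of \eqref{eq:lp} with $A(t)$ in place of $p$. Solving for the variables in $B'$ gives
\[
|N_a(t)-tx'_a|\le C\Bigl(|A(t)-tp|+\sum_{a'\notin B'}N_{a'}(t)+\sum_{i\in I_{B'}}Q_i(t)\Bigr).
\]
Let $\mathcal E=\{N_a(t)<tx'_a/2\}$. Apply Hoeffding's inequality to the first term on the right. Apply Markov's inequality and \eqref{eq:dec}, for the instance $\theta'$, to the other terms. Consistency gives
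\[
\Prob_{\theta'}(\mathcal E)\le Ce^{-ct}+C\,\Reg_{\theta'}(t)/t\le t^{-1+o(1)} .
\]
Under $\theta$, \eqref{eq:dec} gives $\Prob_\theta(\mathcal E^c)\le C\,\Reg_\theta(t)/t\to0$.

The relative entropy between the two laws of the history is $\E_\theta[N_a(t)]\,\kl(\theta_a,\theta'_a)$. By the data processing inequality (see \cite{GMS}),
\[
\E_\theta[N_a(t)]\,\kl(\theta_a,\theta'_a)\ \ge\ \Prob_\theta(\mathcal E)\log\frac1{\Prob_{\theta'}(\mathcal E)}-\log2\ \ge\ (1-o(1))\log t .
\]
Let $\theta'_a\downarrow\theta_a+\Delta_a$, multiply by $\Delta_a$, and sum over $a$. The argument uses one time $t$ only, so it also covers families indexed by the horizon. \qed

\section{Proof of Proposition~\ref{prop:cut}}\label{app:cut}

Write $H=H_{B^*}$. For $u\in\R_+^{I^*}$, a server whose null action is basic contributes nothing to $H$. Hence
\[
H(u)=\sum_i\lambda_i(e^{-u_i}-1)+\sum_{j\in J^*}\mu_j\Bigl(\exp\Bigl(\min_{i\in\Gamma(\{j\})}u_i\Bigr)-1\Bigr).
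\]
For nonempty $A\subseteq I^*$, let $S_A=\{j\in J^*:\Gamma(\{j\})\subseteq A\}$. For $x\ge0$,
\begin{equation}\label{eq:ray}
H(x\mathbf 1_A)=(1-e^{-x})\bigl(\mu(S_A)e^x-\lambda(A)\bigr).
\end{equation}

Let $S$ be as in \eqref{eq:cut} and take $A=\Gamma(S)$, so that $S\subseteq S_A$. Then \eqref{eq:ray} is positive for all $x>\log(\lambda(A)/\mu(S))$. So every $s\in\mathcal S(B^*)$ satisfies \eqref{eq:cut}.

Conversely, let $s$ satisfy \eqref{eq:cut}, and let $u\in\R_+^{I^*}$ be nonzero with $u\cdot s<1$. We must show that $H(u)\le0$. After increasing $s$ slightly, we may assume that it is positive on $I^*$ and that $\kappa=u\cdot s$ lies in $(0,1)$. Write $u=\sum_lc_l\mathbf 1_{A_l}$, with $c_l>0$ and with $A_l$ the upper level sets of $u$. Then
\[
u=\sum_l\frac{c_l\,s(A_l)}{\kappa}\cdot\frac{\kappa\,\mathbf 1_{A_l}}{s(A_l)}
\]
is a convex combination. All these vectors lie in one cone given by a fixed ordering of the coordinates. On that cone each minimum in $H$ is linear, so $H$ is convex.

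It remains to show that $H(x\mathbf 1_A)\le0$ whenever $0\le x\le1/s(A)$. If $S_A$ is empty, this is clear from \eqref{eq:ray}. Otherwise $\Gamma(S_A)\subseteq A$, and \eqref{eq:cut} gives
\[
x\le\frac1{s(\Gamma(S_A))}\le\log\frac{\lambda(\Gamma(S_A))}{\mu(S_A)}\le\log\frac{\lambda(A)}{\mu(S_A)} .
\]
So \eqref{eq:ray} is again nonpositive. \qed

\end{document}
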